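# Limits of Linear Speedup in Distributed System Identification for Heterogeneous LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging over a network reduces the variance of system identification but not its bias. We determine how much a network can gain in spite of this. Each of $m$ agents observes $T$ steps of its own $d$-dimensional linear time-invariant (LTI) system, driven by Gaussian noise of unknown, well-conditioned covariance. The network estimates the mean of the transition matrices. If these matrices have norm at most $1+\varepsilon$ and the initial states have squared norm at most $R$, we prove that the minimax squared Frobenius error is, up to absolute constants,
$$\frac{d^2}{mT}+\varepsilon^2\min\Big\{d,\ \frac{d^2}{m}+\min(\varepsilon R,\varepsilon^2R^2)\Big\}$$
for all $m\ge1$, $d\ge4$, $T\gtrsim d$ and $d/T\le\varepsilon\le1$. A decentralized algorithm attains this rate with one consensus phase. For stable systems with no bound on the mixing time, the $m$-fold speedup holds for every $m$ if the agents start at rest. Up to logarithms and powers of $d$, it ends at $m\approx T^3$ for bounded initial states and at $m\approx T$ for arbitrary ones, whatever the algorithm.

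## I. Introduction

A network of $m$ agents collects $m$ times as much data as one agent, so one hopes to divide the squared identification error by $m$. Chang and Shahrampour [1] obtained this gain in the leading error term for identical stable LTI systems. They identified the main obstacle as bias, which arises because later states depend on earlier noise. Their algorithm reduces it by reverse experience replay [2], but their bound still has terms that do not decrease with $m$.

This paper asks how far the speedup can go. If the agents are exactly identical, they can sidestep local bias by pooling Gram matrices. If they differ, pooling weights each system by its own state covariance and does not recover the mean dynamics. Bias then becomes a property of the statistical problem itself.

We solve this problem for Gaussian noise. The upper bound uses a regression of the next state on the current state and on a distant future state, which makes the bias exactly computable without any mixing. Matching lower bounds hold even for a central estimator that sees all the data. They show that the gain from a network is governed by the growth rate of the systems and by their initial states. The effect of the initial states decays only polynomially in $T$, even over the class of stable systems.

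**Related Work:** Least squares is biased in autoregressions [3], and exactly median-unbiased estimators are known in the scalar case [4]. Finite-time bounds without mixing appear in [5], [6], and [6] also shows that least squares can be inconsistent for explosive systems. Sharp results for several trajectories of the same system are given in [7], [8]. The federated guarantee of [9] allows different systems, targets each one individually, and contains an additive heterogeneity term. For independent data, the role of bias in one-shot averaging is analyzed in [10].

Our target is the mean group parameter of Pesaran and Smith [11]. The usual bias corrections for it require $m$ to grow at most polynomially in $T$, as discussed in [12]. Estimators for fixed $T$ are developed in [12], [13]. Those of [12] treat scalar systems whose noise variances are independent of their coefficients. When only the conditional mean of the noise is restricted, the mean coefficient is not identified [14], [15], and Lee [15] relates identification to the existence of an unbiased estimator. These panel models allow intercepts or non-Gaussian noise, which we do not. To our knowledge, none of this literature gives the minimax rate for vector systems or the network size at which the speedup ends.

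## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | The set $\{1,\dots,m\}$ |
| $\Vert\cdot\Vert$ | Euclidean norm of a vector, spectral norm of a matrix |
| $\Vert\cdot\Vert_F,\ \Vert\cdot\Vert_*$ | Frobenius and nuclear norms |
| $\langle\cdot,\cdot\rangle$ | Euclidean or Frobenius inner product |
| $c,\ C$ | Positive absolute constants, which may change between uses |
| $a\lesssim b,\ a\asymp b$ | $a\le Cb$, and $a\lesssim b\lesssim a$ |
| $\mathrm{clip}_L(X)$ | $X$ with every singular value above $L$ replaced by $L$ |

### B. Distributed Identification of the Mean Dynamics

Agent $k\in[m]$ observes $x^k_0,\dots,x^k_T\in\mathbb R^d$, where
$$x^k_{t+1}=A_kx^k_t+w^k_t .$$

**Assumption 1.** For some $\varepsilon\in[0,1]$ and $R\in[0,\infty]$, every agent has $\|A_k\|\le1+\varepsilon$ and a deterministic initial state with $\|x_0^k\|^2\le R$.

**Assumption 2.** The vectors $w^k_t\sim\mathcal N(0,\Sigma_k)$ are independent over $k$ and $t$. The covariances are unknown and satisfy $\frac12I\preceq\Sigma_k\preceq2I$.

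No similarity between the agents is assumed.

**Problem Statement:** The goal is to estimate $\bar A=\frac1m\sum_kA_k$. For identical agents this is the target of [1]. The minimax error is
$$\mathcal E(\varepsilon,R)=\inf_{\hat A}\ \sup\ \mathbb E\|\hat A-\bar A\|_F^2 .$$
The infimum is over all functions of the pooled data, and the supremum is over all networks satisfying Assumptions 1–2. We write $\mathcal E_{\rm st}(R)$ for the same quantity when every system satisfies $\|A_k\|<1$, the stability condition of [1].

**Network Structure:** As in [1], a communication round multiplies the agents' values by a symmetric doubly stochastic matrix $P$ supported on the communication graph. Its second largest singular value is $\beta<1$.

## III. Algorithm and Theoretical Results

### A. Bridge Regression

Consider one agent and drop its index. For a span $u\ge2$, put
$$\Gamma=\sum_{i=0}^{u-1}A^i\Sigma(A^i)^\top,\qquad Q=\Sigma(A^{u-1})^\top\Gamma^{-1},\qquad H=QA^u,\qquad K=A-H .$$
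Gaussian conditioning (Lemma 4) gives
$$x_{t+1}=Kx_t+Qx_{t+u}+\xi_t,\tag{1}$$
where $\xi_t$ is independent of all states at times outside the open interval $(t,t+u)$.

Let $\mathrm{Bridge}(s,u)$ be the least-squares regression of $x_{t+1}$ on $(x_t,x_{t+u})$ over the $N$ times $t=s,s+u,\dots,s+(N-1)u$. It returns coefficients $(\hat K,\hat Q)$ and the sum $W$ of the outer products of the residuals. Its regressors are independent of all its errors, so the coefficients are exactly unbiased. Conditioning on separating states in this way is the idea behind Besag's coding method [16].

### B. Distributed Bridge Regression

Since $A=K+H$, it remains to estimate $H$. With $M=\Sigma^{-1}A$ we have $Q^\top M=\Gamma^{-1}A^u$, and hence
$$H=Q\,\Gamma\,Q^\top M.\tag{2}$$
We estimate the four factors from four separate parts of the trajectory. A bridge of span two provides $M$. The factor $\Gamma$ is the covariance of $x_u$, and we estimate it by $x_ux_u^\top$. This is the only source of bias in the local estimates.

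**Algorithm 1: Distributed Bridge Regression**

1. **Require:** $P$, horizon $T$, span $u$, number of rounds $\tau$.
2. **Initialize:** $N=\lfloor T/(4u)\rfloor-1$, $L=220/u$, and $s_i=i\lfloor T/4\rfloor$ for $i=1,2,3$.
3. Each agent $k$ does the following on its own trajectory.
   - Store $x_u$.
   - Run $\mathrm{Bridge}(s_1,2)$ and set $\hat M=(N-3d-1)W^{-1}\hat K$.
   - Let $\tilde Q'$ be the average of $\hat Q$ over $\mathrm{Bridge}(s_2+\phi,u)$, $\phi=0,\dots,u-1$.
   - Let $(\tilde K_k,\tilde Q)$ be the average of $(\hat K,\hat Q)$ over $\mathrm{Bridge}(s_3+\phi,u)$, $\phi=0,\dots,u-1$.
   - Set $\tilde H_k=(\tilde Qx_u)(\tilde Q'x_u)^\top\hat M$.
4. The agents run $\tau$ communication rounds on the pairs $(\tilde K_k,\tilde H_k)$.
5. Agent $k$ outputs
$$\hat A_k=\sum_j[P^\tau]_{kj}\tilde K_j+\mathrm{clip}_L\Big(\sum_j[P^\tau]_{kj}\tilde H_j\Big).$$

With the parameters below, the local computation takes one pass and $O(Td^2)$ operations. The algorithm does not use $R$.

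### C. Theoretical Guarantee

Define, with the convention $0\cdot\infty=0$,
$$\Phi(\varepsilon)=\frac{d^2}{mT}+\varepsilon^2\min\Big\{d,\ \frac{d^2}{m}+\min(\varepsilon R,\varepsilon^2R^2)\Big\}.$$

**Theorem 1.** *There is an absolute constant $C_0\ge2$ such that the following holds whenever $T\ge16C_0d$.*

*(a) Let Assumptions 1–2 hold, and run Algorithm 1 with*
$$u=\Big\lfloor\min\Big\{\frac2\varepsilon,\frac{T}{8C_0d}\Big\}\Big\rfloor,\qquad \tau\ge\frac{\log(mT)}{1-\beta}.$$
*Then every agent satisfies $\mathbb E\|\hat A_k-\bar A\|_F^2\lesssim\Phi(\max\{\varepsilon,d/T\})$.*

*(b) If $d\ge4$, then $\mathcal E(\varepsilon,R)\gtrsim\Phi(\varepsilon)$.*

*In particular, for $d\ge4$ we have $\mathcal E(\varepsilon,R)\asymp\Phi(\varepsilon)$ whenever $\varepsilon\ge d/T$. If $R=0$ and $T\ge d^2$, this holds for all $\varepsilon\in[0,1]$.*

**Remark 1.** The term $d^2/(mT)$ is the rate for identical stable systems. Starting from rest, with $T\ge d^2$, an arbitrary heterogeneous network achieves it for all $m$ exactly when $\varepsilon\lesssim T^{-1/2}$. For larger $\varepsilon$, the error of a large network is of order $\varepsilon^2d^2/m$, so longer trajectories stop helping. The terms involving $R$ form a floor that decreases with neither $m$ nor $T$.

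The lower bounds involving $\varepsilon$ use slightly unstable systems. The next theorem shows that the floor persists, up to logarithms, without them.

**Theorem 2.** *Let $d\ge4$ and $T\ge\max\{16C_0d,d^2\}$. For all $m$ and $R$,*
$$\frac{d^2}{mT}+\frac{\min(R,T)^2}{T^4\log^8(mT)}\ \lesssim\ \mathcal E_{\rm st}(R)\ \lesssim\ \frac{d^2}{mT}+\frac{d^4\min(R,T)^2}{T^4}.$$

**Remark 2.** For fixed $d$, linear speedup therefore lasts until $m\approx T^3/\min(R,T)^2$, up to logarithms. Beyond that size, additional agents improve the worst-case error by at most logarithmic factors.

**Remark 3.** The lower bounds also apply to identical agents that average independent copies of any local estimator, including that of [2]. On identical systems, such a rule has worst-case error $\sup(\|\text{bias}\|_F^2+\text{variance}/m)$. On heterogeneous systems its error is at most twice this, so the supremum is at least half the minimax error.

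The upper bounds rest on the following single-agent result. It shows in particular that $\tilde K+\tilde H$ is exactly unbiased for $A$ when $x_0=0$.

**Theorem 3.** *In the setting of Theorem 1(a), the local estimates of each agent satisfy*
$$\mathbb E\tilde K=K,\qquad \mathbb E\tilde H=H+Hx_0x_0^\top H^\top\Sigma^{-1}A,$$
$$\mathbb E\|\tilde K-K\|_F^2\lesssim\frac{d^2}{T},\qquad \mathbb E\|\tilde H\|_F^2\lesssim\frac{(d+\|x_0\|^2/u)^2}{u^2}.$$

## IV. Conclusion

We determined the minimax error for the mean dynamics of a heterogeneous LTI network and gave a decentralized algorithm that attains it. For stable systems, we located the network size at which linear speedup ends. When $R>0$ and $\varepsilon<d/T$, our bounds differ by powers of $d$ and logarithms. The lower bounds require $d\ge4$, and the exact bias formula requires Gaussian noise. Closing these gaps is left open.

## V. Appendix

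### A. Notations and Proof Sketch

Theorem 3 and all lemmas are proved in Section VI. For the upper bound, the bias of $\tilde H$ is small in nuclear norm, while $H$ is small in spectral norm. Clipping after averaging uses both facts.

The lower bounds start from the classical fact that inverting an autoregressive root changes the spectral density only by a scale factor [17]. Call $J$ a *balanced reflection* if $J=J^\top$, $J^2=I$ and $\operatorname{tr}J=0$. For $0<b\le\log2$, consider the system
$$A=\Sigma=e^{bJ}=(\cosh b)I+(\sinh b)J.\tag{3}$$
It satisfies Assumption 2, with $\|A\|=e^b$ and $\det\Sigma=1$. Moreover,
$$(x_{t+1}-Ax_t)^\top\Sigma^{-1}(x_{t+1}-Ax_t)=x_{t+1}^\top e^{-bJ}x_{t+1}-2x_{t+1}^\top x_t+x_t^\top e^{bJ}x_t .$$
The terms containing $J$ telescope when summed over $t$. The density of the trajectory is therefore
$$g_b(x)\exp\Big\{\frac{\sinh b}{2}\big(x_T^\top Jx_T-x_0^\top Jx_0\big)\Big\},\tag{4}$$
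where $g_b$ does not depend on $J$. When a construction uses fewer than $d$ coordinates, the others have zero dynamics, zero initial state and independent unit noise.

### B. Proof of Theorem 1(a)

The parameters satisfy
$$u\ge2,\quad(1+\varepsilon)^u\le e^2,\quad N\ge C_0d,\quad Nu\ge T/8,\quad 1/u\lesssim\max\{\varepsilon,d/T\}.\tag{5}$$
Fix $k$ and put $\alpha_j=[P^\tau]_{kj}$. A subscript $\alpha$ denotes the corresponding weighted average, as in $A_\alpha=\sum_j\alpha_jA_j$. Then
$$\hat A_k-\bar A=(A_\alpha-\bar A)+(\tilde K_\alpha-K_\alpha)+D,\qquad D=\mathrm{clip}_L(\tilde H_\alpha)-H_\alpha .$$

**(I) The consensus error.** We have $\sum_j(\alpha_j-1/m)^2\le\beta^{2\tau}\le(mT)^{-2}$. Thus $\sum_j\alpha_j^2\le2/m$, and Cauchy–Schwarz gives $\|A_\alpha-\bar A\|_F^2\le4d/(mT^2)$.

**(II) The regression error.** The agents are independent, so Theorem 3 gives $\mathbb E\|\tilde K_\alpha-K_\alpha\|_F^2\lesssim d^2/(mT)$.

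**(III) The correction.** By Lemma 4, $\|H_\alpha\|\le L$. Hence $\|D\|\le2L$ and $\|D\|_F^2\le4dL^2$.

Put $r=R/u$ and suppose that $r\le d$. Write $\tilde H_\alpha=H_\alpha+\Delta+\Xi$, with $\Delta$ deterministic and $\mathbb E\Xi=0$. Each agent's bias has rank at most one and norm at most $CR/u^2$. Theorem 3 therefore gives
$$\|\Delta\|_*\lesssim r/u,\qquad \mathbb E\|\Xi\|_F^2\lesssim d^2/(mu^2).$$
Clipping is the Frobenius projection onto the convex set $\{X:\|X\|\le L\}$, which contains $H_\alpha$. Consequently,
$$\|D\|_F^2\le\langle D,\Delta+\Xi\rangle\le\|D\|\,\|\Delta\|_*+\|D\|_F\|\Xi\|_F .$$
This implies both $\|D\|_F\le\|\Delta\|_*+\|\Xi\|_F$ and $\|D\|_F^2\le4L\|\Delta\|_*+\|\Xi\|_F^2$. Together with the bound $4dL^2$, which also covers $r>d$, we obtain
$$\mathbb E\|D\|_F^2\lesssim u^{-2}\min\{d,\ d^2/m+\min(r,r^2)\}.$$
Adding (I)–(III) and using (5) proves the claim. ∎

### C. Proof of Theorem 1(b)

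It suffices to bound $\mathcal E(\varepsilon,R)$ below by a constant times each of
$$\frac{d^2}{mT},\qquad\varepsilon^2\min\{d,d^2/m\},\qquad\varepsilon^2\min\{d,\varepsilon R,\varepsilon^2R^2\}.$$

The first two bounds use the argument behind the van Trees inequality [18]. Draw a symmetric matrix $\theta$ from the density $q$ of Lemma 7, which is supported on $\|\theta\|\le1/512$. Then draw the network given $\theta$. Let $p_\theta$ be the density of the data $X$ given $\theta$, and put $\psi=\nabla_\theta\log(q(\theta)p_\theta(X))$.

Since $\int\nabla_\theta(qp_\theta)\,d\theta=0$, we have $\mathbb E[\psi\mid X]=0$. Every estimator with finite risk thus satisfies $\mathbb E\langle\hat A,\psi\rangle=0$. Cauchy–Schwarz and Lemma 7 give
$$\mathbb E\|\hat A-\bar A\|_F^2\ \ge\ \frac{(\mathbb E\langle\bar A,\psi\rangle)^2}{Cd^3+\mathbb E\|\nabla_\theta\log p_\theta(X)\|_F^2}.\tag{6}$$

**(I) Identical systems.** Take $A_k=\theta$, $\Sigma_k=I$ and $x_0^k=0$. The score is the symmetric part of $\sum_{k,t}w_t^k(x_t^k)^\top$. It has mean zero given $\theta$ and second moment at most $2mTd^2$. Also,
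$$\mathbb E\langle\theta,\psi\rangle=\int\langle\theta,\nabla q\rangle\,d\theta=-d(d+1)/2 .$$
Since $T\ge d$, the right side of (6) is at least $cd^2/(mT)$. These systems are all stable.

**(II) Heterogeneous systems at rest.** We may assume $\varepsilon>0$ and, after dropping a coordinate, that $d\ge4$ is even. Put $b=\log(1+\varepsilon)$, so that $\sinh b\asymp\varepsilon$. Fix a balanced reflection $J_0$. Given $\theta$, draw $O_1,\dots,O_m\in SO(d)$ independently with density proportional to
$$\exp\{d\,\langle\theta,OJ_0O^\top\rangle\}\tag{7}$$
with respect to Haar measure. Agent $k$ starts at zero and follows (3) with $J_k=O_kJ_0O_k^\top$.

By (4), the final states are sufficient statistics. The vector $y_k=O_k^\top x_T^k$ has law $\mathcal N(0,\sum_{i<T}e^{(2i+1)bJ_0})$ and is independent of $(\theta,O_k)$. Revealing it can only reduce the Bayes risk, so we take the data to be the pairs $(y_k,x_T^k)$.

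For one agent, let $\mu_\theta=\mathbb E_\theta[J\mid y,x_T]$ and $\nu_\theta=\mathbb E_\theta J$. Differentiating (7) shows that the agent's score is $d(\mu_\theta-\nu_\theta)$ and that $\operatorname{div}\nu_\theta=d\,\mathbb E_\theta\|J-\nu_\theta\|_F^2$. The scores are independent and centered given $\theta$. With $\bar J=\frac1m\sum_kJ_k$, integration by parts in $\theta$ gives
$$
\begin{aligned}
\mathbb E\langle\bar J,\psi\rangle&=-d\,\mathbb E\|J-\nu_\theta\|_F^2+d\,\mathbb E\|\mu_\theta-\nu_\theta\|_F^2\\
&=-d\big(d-\mathbb E\|\mu_\theta\|_F^2\big).
\end{aligned}
$$
Lemma 8 gives $\|\mu_\theta\|_F^2\le0.7d$ and $\|\mu_\theta-\nu_\theta\|_F\le C$. Since $\bar A=(\cosh b)I+(\sinh b)\bar J$ and $\mathbb E\psi=0$, the right side of (6) is at least
$$\frac{c\,\varepsilon^2d^4}{d^3+md^2}\asymp\varepsilon^2\min\{d,d^2/m\}.$$

**(III) Nonzero initial states.** We construct two priors that give the same law of the data but different mean dynamics. First take dimension four and identify $\mathbb R^4$ with $\mathbb C^2$. Regard the Pauli matrices
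$$\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\sigma_2=\begin{pmatrix}0&-\mathrm i\\ \mathrm i&0\end{pmatrix},\quad\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$$
as real symmetric $4\times4$ matrices, so that $\sigma_3=\operatorname{diag}(1,1,-1,-1)$. For a unit vector $v\in\mathbb R^3$, the matrix $J_v=\sum_iv_i\sigma_i$ is a balanced reflection. We have $x^\top J_vx=\langle v,\mathsf h(x)\rangle$, where the Hopf map $\mathsf h(x)=(x^\top\sigma_ix)_{i\le3}$ satisfies $\|\mathsf h(x)\|=\|x\|^2$.

Let $x_0=\sqrt\rho\,e_1$ and $\kappa=\frac12\rho\sinh b$. Let $\pi$ be the law of $J_v$ when $v$ has density proportional to $e^{\kappa v_3}$ on the sphere. This weight cancels the initial-state factor in (4). The mixture density is
$$g_b(x)\,\frac{\int\exp\{\frac12\sinh b\,\langle v,\mathsf h(x_T)\rangle\}\,dv}{\int e^{\kappa v_3}\,dv}.$$
By rotation invariance of the sphere, the numerator depends on $x_T$ only through $\|x_T\|$.

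Let $\Pi$ swap the second and third coordinates, and let $\pi'$ be the law of $\Pi J_v\Pi$. Since $\Pi$ fixes $x_0$ and preserves norms, $\pi'$ gives exactly the same mixture density. On the other hand, $\mathbb Ev=(0,0,\ell(\kappa))$, where $\ell(\kappa)=\coth\kappa-1/\kappa\asymp\min(1,\kappa)$. Hence
$$\|\mathbb E_\pi e^{bJ}-\mathbb E_{\pi'}e^{bJ}\|_F=\sqrt8\,\ell(\kappa)\sinh b.\tag{8}$$

We may assume $\varepsilon>0$ and, by monotonicity, $0<R<\infty$. Take $b=\log(1+\varepsilon)$. Give each agent $n=\min\{\lfloor d/4\rfloor,\lceil\varepsilon R\rceil\}$ such blocks, each with $\rho=R/n$. Draw all blocks independently, either all from $\pi$ or all from $\pi'$. Any estimator with finite risk has the same expectation in the two cases. By (8), the two values of $\mathbb E\bar A$ are at a distance $\delta$ with
$$\delta^2\asymp n\varepsilon^2\min(1,\varepsilon R/n)^2\asymp\varepsilon^2\min\{d,\varepsilon R,\varepsilon^2R^2\}.$$
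By Jensen's inequality, one of the two Bayes risks is at least $\delta^2/4$. ∎

### D. Proof of Theorem 2

The upper bound follows from Theorem 1(a) with $\varepsilon=0$ and $T\ge d^2$. The lower bound $cd^2/(mT)$ is part (I) above. For the remaining term, assume $R>0$. We move one block of part (III) into the stable region by polynomial extrapolation. Chebyshev polynomials are used for lower bounds in a similar way in [19].

Let $c_1\in(0,1)$ be a small absolute constant, and put
$$\rho=\min(R,T),\qquad a=\frac{c_1}{9T},\qquad n=\lceil C\log(mT)\rceil,\qquad b=\frac a{n^2}.$$
Use $x_0,\pi,\pi'$ from part (III) with these $\rho$ and $b$. Let $p_{s,J}$ be the trajectory density for $A=(1-s)e^{bJ}$ and $\Sigma=e^{bJ}$. This system has $\|A\|<1$ when $b\le s\le b+2a$.

**(I) Analytic continuation.** The formula for $p_{s,J}(x)$ is entire in $s$. For complex $s$ with $|s|\le9a$, taking its modulus and applying Jensen's inequality gives
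$$
\begin{aligned}
\|p_{s,J}\|_{L^1}&=\mathbb E_{\operatorname{Re}s,J}\exp\Big\{\frac{(\operatorname{Im}s)^2}{2}\sum_{t<T}x_t^\top e^{bJ}x_t\Big\}\\
&\le\frac1T\sum_{t<T}\mathbb E_{\operatorname{Re}s,J}\exp\{c_1^2\|x_t\|^2/T\}.
\end{aligned}
$$
In these expectations, $\|A^t\|\le e^2$ for $t\le T$, and $\|x_0\|^2\le T$. Thus $x_t/\sqrt T$ is a four-dimensional Gaussian whose mean and covariance are bounded by absolute constants. We fix $c_1$ so that the right side is at most $2$.

Let $G(s)=\int p_{s,J}\,d(\pi-\pi')(J)$. Then $G(0)=0$ by part (III), and $\|G(s)\|_{L^1}\le4$ for $|s|\le9a$. By Cauchy's formula and Fubini's theorem, the $j$th Taylor coefficient of $G$ at zero has $L^1$ norm at most $4(9a)^{-j}$. For $|s|\le3a$, the Taylor remainder after degree $n$ therefore has $L^1$ norm at most $2\cdot3^{-n}$.

**(II) Extrapolation.** Take the nodes $\zeta_i=b+a(1+\cos(i\pi/n))$, $i=0,\dots,n$, which lie in $[b,b+2a]\subset[0,3a]$. Let $\gamma_i$ be the Lagrange weights satisfying $\sum_i\gamma_if(\zeta_i)=f(0)$ for all polynomials $f$ of degree at most $n$.

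These weights alternate in sign, because $0$ lies outside the interval. Taking for $f$ the Chebyshev polynomial of the interval, which alternates between $\pm1$ at the nodes, gives
$$Z:=\sum_i|\gamma_i|=\cosh\big(n\operatorname{arccosh}(1+n^{-2})\big)\in[1,\cosh\sqrt2].$$
The weights annihilate the Taylor polynomial of $G$, since $G(0)=0$. Hence
$$\Big\|Z^{-1}\sum_i\gamma_iG(\zeta_i)\Big\|_{L^1}\le2\cdot3^{-n}.\tag{9}$$

**(III) Two stable priors.** Choose $i$ with probability $|\gamma_i|/Z$ and set $s=\zeta_i$. The first prior draws $J$ from $\pi$ if $\gamma_i>0$, and from $\pi'$ otherwise. The second makes the opposite choice. The $L^1$ distance between their trajectory densities is the left side of (9). Since $\sum_i\gamma_i(1-\zeta_i)=1$, equation (8) shows that their mean transition matrices are at distance
$$\delta=\frac{\sqrt8\,\ell(\kappa)\sinh b}{Z}\asymp b^2\rho\asymp\frac{\min(R,T)}{T^2\log^4(mT)}.$$

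Draw the agents independently from one of the two priors. We may restrict any estimator to the $4\times4$ block and project it onto the Frobenius ball of radius $2$, which contains the target. Its expectations under the two priors then differ by at most $4m3^{-n}\le1/(mT)$. Jensen's inequality gives
$$2\sqrt{\mathcal E_{\rm st}(R)}\ge\delta-1/(mT).$$
Since also $\mathcal E_{\rm st}(R)\gtrsim d^2/(mT)$, we conclude that $\mathcal E_{\rm st}(R)\gtrsim\delta^2$. ∎

## References

[1] T.-J. Chang and S. Shahrampour, "Distributed online system identification for LTI systems using reverse experience replay," arXiv:2207.01062, 2022.

[2] S. Kowshik, D. Nagaraj, P. Jain, and P. Netrapalli, "Streaming linear system identification with reverse experience replay," *NeurIPS*, 2021.

[3] L. Hurwicz, "Least-squares bias in time series," in *Statistical Inference in Dynamic Economic Models*, Wiley, 1950.

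[4] D. W. K. Andrews, "Exactly median-unbiased estimation of first order autoregressive/unit root models," *Econometrica*, 1993.

[5] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[6] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," *ICML*, 2019.

[7] S. Tu, R. Frostig, and M. Soltanolkotabi, "Learning from many trajectories," arXiv:2203.17193.

[8] Y. Zhou and S. Tu, "CLT-optimal parameter error bounds for linear system identification," arXiv:2604.21270.

[9] H. Wang, L. F. Toso, and J. Anderson, "FedSysID: A federated approach to sample-efficient system identification," *L4DC*, 2023.

[10] Y. Zhang, J. C. Duchi, and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *JMLR*, 2013.

[11] M. H. Pesaran and R. Smith, "Estimating long-run relationships from dynamic heterogeneous panels," *J. Econometrics*, 1995.

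[12] M. H. Pesaran and L. Yang, "Heterogeneous autoregressions in short T panel data models," arXiv:2306.05299.

[13] X. Tang and P. Yu, "Estimation of random-coefficient dynamic panel data models with a fixed T," arXiv:2608.23988.

[14] G. Chamberlain, "Feedback in panel data models," *J. Econometrics*, 2022.

[15] W. Lee, "Identification and estimation of dynamic random coefficient models," arXiv:2505.01600.

[16] J. Besag, "Spatial interaction and the statistical analysis of lattice systems," *J. Royal Statistical Society B*, 1974.

[17] P. J. Brockwell and R. A. Davis, *Time Series: Theory and Methods*, Springer, 1991.

[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[19] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Annals of Statistics*, 2019.

[20] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *IMRN*, 2015.

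[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[22] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.

[23] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[24] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

## VI. Supplementary Material

### A. Bounds for the Local Estimates

We consider one agent, with $u\ge2$ and $(1+\varepsilon)^u\le e^2$. These conditions hold both for the span in (5) and for span two. Let $\mathcal F_s=\sigma(x_0,\dots,x_s)$ and
$$\eta_t=x_{t+u}-A^ux_t=\sum_{i=0}^{u-1}A^{u-1-i}w_{t+i},\qquad\xi_t=w_t-Q\eta_t,\qquad V=\operatorname{Cov}(\xi_t).$$

**Lemma 4.**

*(i) Equation (1) holds, and $\xi_t$ is independent of $\{x_p:p\notin(t,t+u)\}$. Given $\mathcal F_s$ and the regressors, the errors in $\mathrm{Bridge}(s,u)$ are independent $\mathcal N(0,V)$ vectors.*

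*(ii) We have $\Gamma\succeq I/2$ and*
$$\|\Gamma^{-1/2}A^u\|^2\le\frac{2e^4}u,\quad\|Q\Gamma^{1/2}\|^2\le\frac{8e^4}u,\quad\|H\|\le\frac{4e^4}u\le\frac{220}u,\quad\|\Gamma^{-1/2}A^u\Gamma^{1/2}\|\le2e^2 .$$

*(iii) If $u=2$, then $V^{-1}=\Sigma^{-1}+A^\top\Sigma^{-1}A$ and $V^{-1}K=M$.*

*Proof.* (i) Equation (1) follows by substitution. Since $\operatorname{Cov}(w_t,\eta_t)=Q\Gamma$ and $\operatorname{Cov}(\eta_t)=\Gamma$, the Gaussian vectors $\xi_t$ and $\eta_t$ are independent. States outside $(t,t+u)$ depend on $w_t,\dots,w_{t+u-1}$ only through $\eta_t$. Distinct errors of one bridge regression use disjoint sets of noise vectors.

(ii) We have $\|A^j\|\le e^2$ for $j\le u$. For $j\in\{u-1,u\}$ and $i<u$, it follows that $A^j(A^j)^\top\preceq2e^4A^i\Sigma(A^i)^\top$. Summing over $i$ gives $\|\Gamma^{-1/2}A^j\|^2\le2e^4/u$, which implies the first three displayed bounds. Next, $A^u\Sigma(A^u)^\top\preceq4e^4\Sigma$. Multiplying by $A^i$ on the left and its transpose on the right, and summing, gives $A^u\Gamma(A^u)^\top\preceq4e^4\Gamma$. This is the last bound. Finally, $\Gamma\succeq\Sigma\succeq I/2$.

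(iii) Complete the square in $x_{t+1}$ in the product of the two transition densities. The conditional precision is $\Sigma^{-1}+A^\top\Sigma^{-1}A$, and the conditional mean is $V(\Sigma^{-1}Ax_t+A^\top\Sigma^{-1}x_{t+2})$. ∎

For $\mathrm{Bridge}(s,u)$, put $y_j=\Gamma^{-1/2}x_{s+ju}$ for $0\le j\le N$. Let $Z$ now denote the $2d\times N$ matrix with columns $(y_j;y_{j+1})$, and let $S=ZZ^\top$.

**Lemma 5.**

*(i) Let $z_1,\dots,z_n\in\mathbb R^p$ be independent Gaussian vectors with arbitrary means and covariance $I$. If $n\ge Cp$, then $\mathbb E\,\lambda_{\min}(\sum_jz_jz_j^\top)^{-2}\lesssim n^{-2}$.*

*(ii) If $C_0$ is large enough and $N\ge C_0d$, then $\mathbb E[\lambda_{\min}(S)^{-2}\mid\mathcal F_s]\lesssim N^{-2}$.*

*Proof.* (i) We follow the small-ball method of [20]. Write $S_0=\sum_jz_jz_j^\top$. For a unit vector $v$, each $z_j$ lies in the slab $\{z:|v^\top z|\le1/4\}$ with probability at most $1/5$. These slabs have VC dimension $O(p)$. Symmetrization and the VC bound on Rademacher averages [21, Sec. 8.3], which do not require identical distributions, bound the expected uniform deviation of their empirical frequencies by $C\sqrt{p/n}\le1/5$. By McDiarmid's inequality, with probability at least $1-e^{-n/50}$ no slab contains more than half of the points. On this event, $\lambda_{\min}(S_0)\ge n/32$.

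Next, $1/[S_0^{-1}]_{ii}$ is the squared distance from the $i$th row of $[z_1,\dots,z_n]$ to the span of the other rows. Given those rows, it is noncentral chi-square with $n-p+1$ degrees of freedom, and so stochastically dominates the central one. Thus $\|\operatorname{tr}S_0^{-1}\|_{L^4}\lesssim p/n\le1$. By Cauchy–Schwarz, the exceptional event contributes at most $Ce^{-n/100}\lesssim n^{-2}$.

(ii) Let $F=\Gamma^{-1/2}A^u\Gamma^{1/2}$. The vectors $y_{j+1}-Fy_j$ are independent standard Gaussians, and $1+\|F\|\le16$. Given $\mathcal F_s$, the covariance of $(y_1,\dots,y_N)$ is therefore at least $I/256$. This vector has the law of $y'+g/16$, with $g$ standard Gaussian and independent of $y'$. Condition on $y'$ and apply (i), after rescaling, to the $\lfloor N/2\rfloor$ columns $(y_1;y_2),(y_3;y_4),\dots$ ∎

A single bridge regression uses only one transition in every $u$. The next lemma shows that averaging over the $u$ overlapping phases recovers the full sample size, without mixing.

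**Lemma 6.** *Let $N\ge C_0d$, and let $(\tilde K,\tilde Q)$ be the average of the coefficients of $\mathrm{Bridge}(s+\phi,u)$ over $0\le\phi<u$. Put $\Theta=[(\tilde K-K)\Gamma^{1/2},\ (\tilde Q-Q)\Gamma^{1/2}]$. For every $\mathcal F_s$-measurable $v\in\mathbb R^{2d}$,*
$$\mathbb E[\Theta\mid\mathcal F_s]=0,\qquad\mathbb E[\|\Theta v\|^2\mid\mathcal F_s]\lesssim\frac{d\|v\|^2}{Nu}.$$

*Proof.* The first claim follows from Lemma 4(i), with integrability from Lemma 5. For the second, condition on $\mathcal F_s$. Let $\omega$ be the standard Gaussian vector that collects $\Sigma^{-1/2}w_t$ for $t\ge s$. Fix $i\in[d]$ and write $(e_i^\top\xi_t)_{s\le t<s+Nu}=B\omega$, with $B$ a deterministic matrix.

Within one phase, the linear map $\omega\mapsto(\Gamma^{-1/2}\eta_t)_t$ has orthonormal rows. Summing over phases gives
$$\sum_t\|Q\eta_t\|^2\le u\|Q\Gamma^{1/2}\|^2\|\omega\|^2\lesssim\|\omega\|^2 .$$
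Since $\xi_t=w_t-Q\eta_t$, this shows that $\|B\|\lesssim1$.

Let $Y_\phi=(y_0,\dots,y_N)$, $Z_\phi$ and $S_\phi$ be the quantities defined before Lemma 5, for phase $\phi$. Put $\mathsf C_\phi=\operatorname{Cov}(Y_\phi,B\omega)$. By Lemma 4(i), the row block of $\mathsf C_\phi$ belonging to the state $x_p$ is supported on the columns $t\in(p-u,p)$. These supports are disjoint, and they contain no column of phase $\phi$ itself.

On the support of that block, we may replace $x_p$ by $x_p-A^{p-p'}x_{p'}$ with $p'=\max(s,p-u)$, because those $\xi_t$ are independent of $x_{p'}$. The new vector has covariance at most $\Gamma$, so the block has norm at most $\|B\|$. By disjointness of the supports,
$$\|\mathsf C_\phi\|\le\|B\|\lesssim1.\tag{10}$$

Define $f_\phi=Z_\phi^\top S_\phi^{-1}v\in\mathbb R^N$, a function of $Y_\phi$. Arrange the entries of all the $f_\phi$ by time into $f\in\mathbb R^{Nu}$. The least-squares formula gives
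$$u\,e_i^\top\Theta v=\langle B\omega,f\rangle=\langle\omega,h\rangle,\qquad h=B^\top f .$$
The rows of $(\nabla_\omega f)B^\top$ that belong to phase $\phi$ form the matrix $(\nabla_Yf_\phi)\mathsf C_\phi$. Its columns of phase $\phi$ vanish, so $\operatorname{div}h=\operatorname{tr}((\nabla_\omega f)B^\top)=0$.

For a smooth bounded vector field with bounded Jacobian, Gaussian integration by parts [22, Prop. 1.3.1] states that
$$\mathbb E(\langle\omega,h\rangle-\operatorname{div}h)^2=\mathbb E\|h\|^2+\mathbb E\operatorname{tr}[(\nabla h)^2].$$
To apply it, first replace each $S_\phi$ by $S_\phi+\delta I$. The divergence remains zero and the bounds below are uniform in $\delta>0$, so Fatou's lemma lets us send $\delta\to0$ at the end.

We have $\operatorname{tr}[(\nabla h)^2]=\operatorname{tr}[((\nabla_\omega f)B^\top)^2]\le\|(\nabla_\omega f)B^\top\|_F^2$. With (10), this gives
$$u^2\,\mathbb E(e_i^\top\Theta v)^2\lesssim\sum_\phi\big(\mathbb E\|f_\phi\|^2+\mathbb E\|\nabla_Yf_\phi\|_F^2\big).\tag{11}$$
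Fix a phase, drop its index, and let $\lambda=\lambda_{\min}(S)$. Then $\|f\|^2\le\|v\|^2/\lambda$. The derivative of $f$ in a direction $\dot Y$ is
$$\dot f=(I-Z^\top S^{-1}Z)\dot Z^\top S^{-1}v-Z^\top S^{-1}\dot ZZ^\top S^{-1}v .$$
Since $\|\dot Z\|_F\le\sqrt2\|\dot Y\|$, the Jacobian has spectral norm at most $2\sqrt2\|v\|/\lambda$. It has $N$ rows, so $\|\nabla_Yf\|_F^2\le8N\|v\|^2/\lambda^2$. By Lemma 5, the right side of (11) is at most $Cu\|v\|^2/N$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 3.* Consider first the regression of span two. Given $\mathcal F_{s_1}$ and the regressors, it is a Gaussian linear model with $2d$ fixed covariates. Hence $W$ is Wishart with scale $V$ and $N-2d$ degrees of freedom, independently of $\hat K$, and $\mathbb EW^{-1}=V^{-1}/(N-3d-1)$. Also,
$$\hat K-K\ \overset{\rm law}=\ V^{1/2}\mathcal GS^{-1/2}\begin{bmatrix}\Gamma^{-1/2}\\0\end{bmatrix},$$
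where $\mathcal G$ is an independent standard Gaussian $d\times2d$ matrix, so that $\mathbb E\|\mathcal G\|^2\lesssim d$.

By Lemma 4(iii), the norms of $V$, $V^{-1}$ and $K$ are bounded by absolute constants. For $C_0$ large enough, Lemma 5 gives $\mathbb E\|W^{-1}\|^2\lesssim N^{-2}$ and $\mathbb E[\|\hat K\|^2\mid\mathcal F_{s_1}]\lesssim1+d/N$. Therefore
$$\mathbb E[\hat M\mid\mathcal F_{s_1}]=V^{-1}K=M,\qquad\mathbb E[\|\hat M\|^2\mid\mathcal F_{s_1}]\lesssim1 .$$

Now return to span $u$. Apply Lemma 6 with $v=(\Gamma^{-1/2}e_j;0)$ and sum over $j$. Since $\Gamma\succeq I/2$ and $Nu\ge T/8$, this proves both claims about $\tilde K$.

Let $y=\Gamma^{-1/2}x_u$. Lemma 6 with $v=(0;y)$ and Lemma 4(ii) give
$$\mathbb E[\|\tilde Qx_u\|^2\mid\mathcal F_{s_3}]\lesssim\Big(\frac1u+\frac d{Nu}\Big)\|y\|^2\lesssim\frac{\|y\|^2}u .$$
The same bound holds for $\tilde Q'$ given $\mathcal F_{s_2}$.

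Since $(N+1)u\le\lfloor T/4\rfloor$, the quantities $x_u$, $\hat M$ and $\tilde Q'$ are measurable with respect to $\mathcal F_{s_1}$, $\mathcal F_{s_2}$ and $\mathcal F_{s_3}$, respectively. Conditioning successively on $\mathcal F_{s_3}$, $\mathcal F_{s_2}$ and $\mathcal F_{s_1}$ yields
$$\mathbb E\|\tilde H\|_F^2\lesssim\mathbb E\|y\|^4/u^2,\qquad\mathbb E\tilde H=Q\,\mathbb E[x_ux_u^\top]\,Q^\top M .$$
Finally, $x_u\sim\mathcal N(A^ux_0,\Gamma)$. Lemma 4(ii) gives $\mathbb E\|y\|^4\lesssim(d+\|x_0\|^2/u)^2$. The formula for $\mathbb E\tilde H$ follows from (2) and $QA^u=H$. ∎

### B. Lemmas for the Lower Bounds

**Lemma 7.** *There is a Lipschitz probability density $q$ on the symmetric $d\times d$ matrices, supported on $\|\theta\|\le1/512$, such that $\int\|\nabla q\|_F^2/q\lesssim d^3$.*

*Proof.* Let $\varphi$ be the centered Gaussian density with variance $s^2=c/d$ in each Frobenius-orthonormal coordinate. Under $\varphi$ we have $\mathbb E\|\theta\|\lesssim s\sqrt d$. For small $c$, the event $\|\theta\|\le1/1024$ thus has probability at least $1/2$.

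Put $\chi(\theta)=\min\{1,(2-1024\|\theta\|)_+\}$ and $q=\chi^2\varphi/\int\chi^2\varphi$. The normalizing integral is at least $1/2$, so
$$\int\frac{\|\nabla q\|_F^2}{q}\le2\int\Big\|2\nabla\chi-\frac{\chi\theta}{s^2}\Big\|_F^2\varphi\lesssim1+\frac{d^2}{s^2}\lesssim d^3.\qquad∎$$

**Lemma 8.** *Let $d\ge4$ be even and $\|\theta\|\le1/512$. Draw $O$ from (7), let $J=OJ_0O^\top$, and let $x=Oy$ with $y\ne0$ independent of $O$. Then $\mu_\theta(y,x)=\mathbb E_\theta[J\mid y,x]$ and $\nu_\theta=\mathbb E_\theta J$ satisfy*
$$\|\mu_\theta\|_F^2\le0.7d,\qquad\|\mu_\theta-\nu_\theta\|_F\lesssim1 .$$

*Proof.* Given $(y,x)$, the matrix $O$ has density proportional to (7) on the coset $\{O:Oy=x\}$. In the Frobenius metric, this coset is isometric to $SO(d-1)$. Its Ricci curvature is $(d-3)/4\ge d/16$ [23, App. F].

Its geodesics are $e^{tX}O$, with $X$ skew-symmetric and $Xx=0$. Along them, $\dot J=XJ-JX$ and $\ddot J=X^2J-2XJX+JX^2$. Thus $\|\dot J\|_F\le2\|X\|_F$ and $\|\ddot J\|_*\le4\|X\|_F^2$. The Hessian of $d\langle\theta,J\rangle$ therefore has norm at most $4d\|\theta\|\le d/32$.

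We use the Bakry–Émery criterion [24]. If a probability density $e^{-\Psi}$ on a compact connected manifold satisfies $\mathrm{Ric}+\nabla^2\Psi\succeq\lambda>0$, then $\operatorname{Var}f\le\lambda^{-1}\mathbb E\|\nabla f\|^2$. For every symmetric $B$, this gives
$$\operatorname{Var}_\theta(\langle B,J\rangle\mid y,x)\le128\|B\|_F^2/d .$$
The derivative of $\theta\mapsto\mu_\theta$ is $d$ times the conditional covariance operator of $J$. On the ball $\|\theta\|\le1/512$ we therefore have
$$\|\mu_\theta(y,x)-\mu_{\theta'}(y,x)\|_F\le128\|\theta-\theta'\|_F.\tag{12}$$

The matrix $\mu_0$ is invariant under conjugation by rotations fixing $x$. It also has trace zero and norm at most one. Its eigenvalues are thus some $\alpha\in[-1,1]$ along $x$ and $-\alpha/(d-1)$ on $x^\perp$, so $\|\mu_0\|_F^2\le d/(d-1)\le d/3$. By (12),
$$\|\mu_\theta\|_F\le\sqrt d\,\big(3^{-1/2}+1/4\big)\le\sqrt{0.7d}.$$

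For the second claim, let $\|x'\|=\|x\|$, and let $U$ be a rotation in one plane with $Ux=x'$. Then $\|U-I\|_F\le2\sqrt2$, so conjugation by $U$ or $U^\top$ moves any matrix $X$ by at most $4\sqrt2\|X\|$ in Frobenius norm. The change of variables $O\mapsto UO$ gives
$$\mu_\theta(y,x')=U\mu_{U^\top\theta U}(y,x)U^\top .$$
Together with (12), this shows that $\|\mu_\theta(y,x')-\mu_\theta(y,x)\|_F\lesssim1$. Since $y$ is independent of $O$, the matrix $\nu_\theta=\mathbb E_\theta[J\mid y]$ is an average of $\mu_\theta(y,x')$ over such $x'$. The claim follows. ∎
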